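# Probit Graphical Models: The Price of Pairwise Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent graph of an ordinal probit model is usually learned from pairwise contingency tables, because the full likelihood is hard to evaluate. We determine the worst-case statistical cost of this shortcut. We fix the numbers of variables and categories, keep the latent correlations away from $\pm1$, and keep the thresholds bounded and separated. We place no bound on the condition number. On five or more variables, we construct two models with different graphs that $n$ observations tell apart, while *every* estimator based on pairwise tables needs order $n^{4/3}$ observations. The exponent is sharp: for every model in the class, the pairwise tables of $O(n^{4/3})$ observations suffice to simulate $n$ complete observations to any fixed accuracy. With four-way tables, $O(n)$ observations suffice. Both upper bounds follow from inequalities that control the Hellinger distance between two probit models by their low order marginals. The results are information theoretic, and their constants depend on the number of variables.

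## 1. Introduction

Graphical models describe a multivariate distribution through its conditional independences. For ordered categorical data, such as ratings and survey responses, a standard choice is the probit graphical model. Each observation is a quantized Gaussian vector, and the graph of interest is that of the latent Gaussian.

Estimators for this model fall into two groups. The first works with the full likelihood, through sampling or approximate EM (Chib & Greenberg, 1998; Guo et al., 2015). The second reduces the data to pairwise contingency tables. It includes polychoric correlation methods (Olsson, 1979; Muthén, 1984), pairwise likelihood (Varin et al., 2011), and methods based on Kendall's tau (Fan et al., 2017; Feng & Ning, 2019).

Suggala et al. (2017) combined polychoric correlations with the graphical lasso. They proved graph recovery under an incoherence condition, with constants that depend on the conditioning of the latent covariance. In their experiments, this estimator performed about as well as a full likelihood method. Bhat et al. (2010) compare pairwise and full likelihood by simulation, and the polychoric approach has since been extended to mixed data (Göbler et al., 2022) and latent classes (Lee & Gu, 2026). These works leave open how much information the tables themselves can lose.

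The closest general bounds we know are normal comparison inequalities (Plackett, 1954; Li & Shao, 2002), including a recent version under a pairwise correlation gap (arXiv:2612.39623). They bound additive differences between probabilities of rectangles. In fixed dimension, this shows that the pairwise tables of order $n^2$ observations can replace $n$ complete observations. Daskalakis & Pan (2017) bound the Hellinger distance between Bayesian networks by distances between small marginals. Their argument needs a factorization of the observed distribution, which quantization generally destroys.

In this paper, we show that the correct exponent is $4/3$. In the first part we prove the lower bound, for a graph recovery problem with bounded degree and strong edges. It holds whatever is done with the tables. In the second part we prove the matching upper bound, and show that four-way tables reduce the loss to a constant factor. That factor depends on the number of variables, but the order four does not.

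## 2. Limits of Pairwise Tables

### 2.1. Probit Graphical Model

Let $p\ge4$ and $Z\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a positive definite $p\times p$ correlation matrix. We observe $\mathbf Y\in\{0,\dots,M\}^p$, where $Y_j$ counts the thresholds $\theta^{(j)}_0<\dots<\theta^{(j)}_{M-1}$ lying below $Z_j$. The latent graph is the off-diagonal support of $\Sigma^{-1}$. For $\delta\in(0,1)$, let $\mathcal P=\mathcal P(p,M,\delta)$ be the class of models satisfying the following conditions.

**(A-1)** $|\Sigma_{ij}|\le1-\delta$ for all $i\ne j$.

**(A-2)** All thresholds lie in $[-1/\delta,1/\delta]$, and those of any one variable are at least $\delta$ apart.

Up to constants, these amount to condition (C-2) of Suggala et al. (2017). We do not assume incoherence, sparsity, or known thresholds.

The *$k$-way tables* of a sample are the contingency tables of all sets of $k$ variables. For distributions $P,Q$ of $\mathbf Y$, put

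$$H^2(P,Q)=\sum_{\mathbf y}\big(\sqrt{P(\mathbf y)}-\sqrt{Q(\mathbf y)}\big)^2,\qquad d_k(P,Q)=\max_A\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|,$$

where $A$ ranges over events that depend on at most $k$ variables. Up to a factor depending on $k$ and $M$, $d_k$ is the largest Hellinger distance between $k$-variable marginals.

### 2.2. A Lower Bound for Graph Recovery

For $c\in\{1,4\}$ and $\eta>0$, consider the precision matrix

$$\Omega^{(c)}_{ij}=\mathcal I[i=j]+\eta^{-2}\big(c+(i-3)(j-3)\big),\qquad 1\le i,j\le5. \tag{1}$$

Rescale these five variables to unit variance, and add $p-5$ independent variables. Call the resulting probit model $P^{(c)}$. On the first five nodes, the only missing edge is $\{2,4\}$ when $c=1$, and $\{1,5\}$ when $c=4$.

**Theorem 1.** *Let $p\ge5$ and $M\ge1$. There are thresholds and positive constants $\delta,\eta_0,C$, depending only on $p$ and $M$, such that the following hold for $0<\eta\le\eta_0$. Both models belong to $\mathcal P$, and every edge has partial correlation at least $0.3$ in absolute value. Moreover:*

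*(a) For $\alpha\in(0,1/2)$, a test based on one four-way table identifies the model with error probability at most $\alpha$ whenever $n\ge C\eta^{-3}\log(1/\alpha)$.*

*(b) Every graph estimator that uses only the pairwise tables of $N$ observations errs with probability at least $1/2-C\eta^2\sqrt N$ under one of the two models.*

*(c) $H(P^{(1)},P^{(4)})\ge\eta^{3/2}/C$, whereas $d_3(P^{(1)},P^{(4)})\le C\eta^2$.*

**Proof Sketch:** As $\eta\to0$, both models approach the same singular model, under which certain response patterns are impossible. These patterns have probabilities of order $\eta^3$, and their frequencies reveal $c$. In the pairwise tables, however, each has the same effect as a signed sum of seven common patterns. Fluctuations in the common patterns therefore conceal it. Appendix A gives the proof.

**Contrast with Gaussian graphical models:** For an observed centered Gaussian vector, the sample second moments are sufficient. Theorem 1 shows that after quantization, the pairwise summaries can lose a power of the sample size. The example has condition number of order $\eta^{-2}$, so it does not conflict with guarantees for well-conditioned models.

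## 3. Estimation from Low Order Marginals

### 3.1. Two Minimum Distance Estimators

Dichotomize three distinct variables, each at one of its thresholds and in either direction, to get bits $X_1,X_2,X_3$. We call $\{X_1=X_2=X_3\}$ an *agreement event*. The pairwise tables determine its frequency, by the classical identity

$$\mathcal I[X_1=X_2=X_3]=1-\tfrac12\sum_{i<j}\mathcal I[X_i\ne X_j]. \tag{2}$$

Define $d_*$ in the same way as $d_2$, with the agreement events included in the maximum. Then $d_2\le d_*\le d_3\le d_4\le H$.

Let $\widetilde P$ be the empirical distribution of $N$ observations. Let $\widehat P_*$ and $\widehat P_4$ minimize $d_*(\widetilde P,\cdot)$ and $d_4(\widetilde P,\cdot)$ over $\mathcal P$, to within $N^{-1/2}$. The first estimator uses only pairwise tables, and the second only four-way tables.

### 3.2. Theoretical Properties

**Theorem 2.** *There is a constant $C=C(p,M,\delta)$ such that all $P,Q\in\mathcal P$ satisfy*

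$$H(P,Q)\le C\,d_*(P,Q)^{3/4}\qquad\text{and}\qquad H(P,Q)\le C\,d_4(P,Q).$$

For $p\ge5$ and small $\delta$, Theorem 1(c) shows that both inequalities are sharp. The exponent $3/4$ cannot be raised, even with $d_3$ in place of $d_*$. In particular, $d_4$ cannot be replaced by $d_3$ in the second inequality.

**Proof Sketch:** We interpolate between the two models and differentiate the probability of a cell. Log-concavity bounds this derivative by changes in the variances of certain linear combinations of $Z$. Polarization reduces these to combinations of three or four variables. A change in the variance of such a combination is detected by the event that all its terms have the same sign. Appendix B gives the proof.

**Theorem 3.** *Suppose the $N$ observations are drawn independently from $P\in\mathcal P$.*

*(a) Let $4\le k\le p$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, the marginals on all sets $S$ of $k$ variables satisfy*

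$$H^2(\widehat P_{*,S},P_S)\le C\Big(\frac{\log(p/\alpha)}N\Big)^{3/4},\qquad H^2(\widehat P_{4,S},P_S)\le C\,\frac{\log(p/\alpha)}N,$$

*where $C$ depends on $k,M,\delta$ but not on $p$.*

*(b) For each $\beta>0$ there is $C=C(p,M,\delta,\beta)$ with the following property. If $N\ge Cn^{4/3}$, the unconditional law of $n$ draws from $\widehat P_*$ is within total variation $\beta$ of $P^{\otimes n}$. The same holds for $\widehat P_4$ if $N\ge Cn$.*

The proof is in Appendix C. By part (b), any procedure for $n$ complete observations, including the exact regularized MLE, can be run on simulated data instead. Its success probability falls by at most $\beta$, at every $P\in\mathcal P$. By Theorem 1, the exponent $4/3$ cannot be lowered in general.

**Scope:** We do not claim that the two estimators can be computed in polynomial time, or that the constants in Theorems 2 and 3(b) are polynomial in $p$. For three-way tables, we show that the second inequality of Theorem 2 fails, but we do not prove a lower bound against all estimators.

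## Appendix

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p,M,\delta$. We write $|v|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\mathcal S=\{\omega\in\mathbb R^3:\omega_j>0,\ \sum_j\omega_j<1\}$. We use two classical facts.

* **Prékopa (1973).** Marginals of log-concave functions are log-concave.
* **Plackett (1954).** The derivative of $\mathbb P(Z\in B)$ along a covariance direction $\Delta$ is $\frac12\sum_{i,j}\Delta_{ij}\partial_{\zeta_i}\partial_{\zeta_j}\mathbb P(Z+\zeta\in B)$ at $\zeta=0$. In particular, the derivative of an upper quadrant probability in the covariance is the bivariate density at its corner. For a rectangle in $\mathbb R^p$, the derivative in $\Sigma_{ij}$, $i\neq j$, is bounded by a sum of at most four such densities.

## A. Proof of Theorem 1

### A.1. The Singular Limit

Let $\ell_j=j-3$. The matrix (1) has eigenvalue $1+5c/\eta^2$ on $\mathbf 1$, eigenvalue $1+10/\eta^2$ on $\ell$, and eigenvalue $1$ on their orthogonal complement. Its inverse is therefore $\Pi+O(\eta^2)$, where $\Pi$ projects onto that complement.

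The kernel of $\Pi$ consists of the affine sequences, and a nonzero affine sequence has at most one zero. So every $3\times3$ principal submatrix of $\Pi$ is positive definite. Both correlation matrices equal $\Sigma^\circ+O(\eta^2)$ for a common $\Sigma^\circ$, and (A-1) holds for small $\eta$ and $\delta$.

The absolute partial correlations converge to $|c+\ell_i\ell_j|/\sqrt{(c+\ell_i^2)(c+\ell_j^2)}$. For both values of $c$, the smallest nonzero limit is $1/\sqrt{10}>0.3$.

The law $\mathcal N(0,\Sigma^\circ)$ is supported on a three-dimensional subspace $\mathcal L\subset\mathbb R^5$. Any three coordinates parametrize $\mathcal L$, and any four satisfy a linear relation with nonzero coefficients. Set $\theta_0^{(j)}=0$ for all $j$. Choose the remaining thresholds outside finitely many hyperplanes, so that the origin is the only point of $\mathcal L$ with four or more coordinates at thresholds. Decrease $\delta$ so that (A-2) holds.

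Let $P^\circ$ be the limiting ordinal distribution on all $p$ variables. Plackett's formula, along the segment joining the correlation matrices, gives

$$|P^{(c)}(\mathbf y)-P^\circ(\mathbf y)|\lesssim\eta^2. \tag{3}$$

Every cell of a three-variable marginal has positive $P^\circ$-probability. Hence $d_3(P^{(1)},P^{(4)})\lesssim\eta^2$.

### A.2. The Four-Way Test

Let $X\sim\mathcal N(0,(\Omega^{(c)})^{-1})$, and let $A$ be the observable event that $X_2,\dots,X_5$ have the same sign. Put

$$U=(X_2,2X_3,3X_4),\qquad T=X_2+2X_3+3X_4+4X_5=(2\cdot\mathbf 1+\ell)\cdot X.$$

Then $A=\{U\in T\mathcal S\}$. The eigenvalues above give $\operatorname{Var}T\sim(1+4/c)\eta^2$ and $\operatorname{Cov}(U,T)=O(\eta^2)$. Thus $(U,T/\eta)$ converges to a nondegenerate Gaussian with independent blocks. Since $\mathcal S$ has volume $1/6$, dominated convergence gives

$$P^{(c)}(A)\sim\tfrac16\,\rho\,\mathbb E|T|^3,$$

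where $\rho>0$ is the limiting density of $U$ at zero and does not depend on $c$.

Both probabilities are of order $\eta^3$, and their ratio tends to $(5/2)^{3/2}$. This completes (c). Part (a) follows from the multiplicative Chernoff bound for the number of observations in $A$.

### A.3. The Pairwise Tables

Let $\chi(\mathbf y)=(\mathcal I[y_i=a,y_j=b])_{i<j;\,a,b}$. The pairwise tables are the sum of $\chi$ over the sample. Call $\mathbf y$ *common* if $P^\circ(\mathbf y)>0$, and fix a common $\mathbf y^\circ$. We sort the other patterns according to their cell in the first five coordinates.

If the closed cell misses $\mathcal L$, it has positive distance from $\mathcal L$, since both are polyhedra. The latent variance orthogonal to $\mathcal L$ is $O(\eta^2)$. So $P^{(c)}(\mathbf y)=O(\eta^4)$ by a fourth moment bound. Call these patterns *remote*.

Otherwise, the closed cell meets $\mathcal L$. At any point other than the origin, at most three coordinates are at thresholds, so we could move within $\mathcal L$ into the open cell, making $\mathbf y$ common. Hence the closed cell contains the origin, and $(y_1,\dots,y_5)\in\{0,1\}^5$.

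A binary pattern is common unless its open orthant misses $\mathcal L$. In that case, separation gives a nonzero affine sequence in the closed orthant, so the pattern is monotone.

Given a monotone pattern, fix two of its five coordinates: the first and last if it is constant, and otherwise the adjacent pair at which it changes. Varying the other three gives a cube whose other seven vertices are not monotone, and so are common. The alternating sum of $\chi$ over this cube vanishes, because each entry of $\chi$ depends on two coordinates. Consequently:

> For every $\mathbf y$ that is not remote, $\chi(\mathbf y)-\chi(\mathbf y^\circ)$ is a sum of at most seven terms $\pm(\chi(\mathbf y')-\chi(\mathbf y^\circ))$ with $\mathbf y'$ common.

We now use Lindeberg's replacement method with a standard binomial smoothing argument. Let $R$ be the tables of $N-1$ independent observations, each drawn from $P^{(c)}$ or $P^\circ$. For small $\eta$, both laws give every common pattern mass at least some $\gamma>0$.

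Fix a common $\mathbf y'\ne\mathbf y^\circ$. Each observation is, with probability $2\gamma$, a fair choice between $\mathbf y'$ and $\mathbf y^\circ$. A $\mathrm{Bin}(k,1/2)$ variable is within total variation $(k+1)^{-1/2}$ of its unit shift. Averaging over $k\sim\mathrm{Bin}(N-1,2\gamma)$ shows that adding $\chi(\mathbf y')-\chi(\mathbf y^\circ)$ changes the law of $R$ by at most $(2\gamma N)^{-1/2}$. Hence, unless $\mathbf y$ is remote,

$$\mathrm{TV}\big(R+\chi(\mathbf y),\,R+\chi(\mathbf y^\circ)\big)\lesssim N^{-1/2}.$$

Switching the remaining observation from $P^\circ$ to $P^{(c)}$ changes the law of the tables by

$$\sum_{\mathbf y}\big(P^{(c)}(\mathbf y)-P^\circ(\mathbf y)\big)\Big(\mathrm{Law}(R+\chi(\mathbf y))-\mathrm{Law}(R+\chi(\mathbf y^\circ))\Big).$$

By (3), this has total variation $O(\eta^2N^{-1/2}+\eta^4)$. Summing over $N$ replacements and both values of $c$, the two laws of the tables are within $O(\eta^2\sqrt N+\eta^4N)$. Total variation is at most one, so the distance is $O(\eta^2\sqrt N)$. The two graphs differ, and (b) follows. ∎

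## B. Proof of Theorem 2

Write $\langle u,v\rangle=u^T\Sigma v$ and $\|v\|^2=\langle v,v\rangle$. Projections, distances and volumes refer to this inner product. By (A-1), $\|v\|^2\ge\delta|v|^2$ when $v$ has at most two nonzero entries. Applying this to the two largest entries of a general vector gives a constant $c_0>0$ such that

$$\|v\|\le c_0|v|\quad\Longrightarrow\quad\text{at least three entries of $v$ have size}\asymp|v|. \tag{4}$$

### B.1. Minimal Boxes

A *box* is a product of nonempty intervals $I_j$ whose finite endpoints are thresholds of variable $j$. Its *neighbor* across a finite endpoint of $I_j$ is obtained by replacing $I_j$ with the half-line beyond that endpoint. A box is *minimal* if no neighbor has smaller probability.

**Lemma 1.** *The indicator of any box $B$ is a signed sum of $O(1)$ indicators of minimal boxes, each of probability $\lesssim P(B)$.*

*Proof.* If a neighbor $B'$ has smaller probability, write $\mathcal I_B=\mathcal I_{B\cup B'}-\mathcal I_{B'}$. Both new boxes have probability at most $2P(B)$. Both precede $B$ in the lexicographic order given by the number of finite endpoints and then by probability. There are $O(1)$ boxes, so the recursion has depth $O(1)$. ∎

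The decomposition is an identity between functions of $\mathbf Y$. We may therefore choose it at one parameter value and differentiate it there.

**Lemma 2.** *Let $B$ be minimal, with probability $\pi$. Put $m=\mathbb E[Z\mid B]$, $\nu=\Sigma^{-1}m$, $L=\|\nu\|$ and $\lambda=1+L$. There are weights $w_j\ge1$, and a threshold $\theta_j$ of each variable, such that:*

*(a) $|m_j-\theta_j|\lesssim\lambda/w_j$ for all $j$, and $|m_j-\theta_j|\le1/w_j$ if $w_j>1$.*

*(b) For every $S\subseteq[p]$, we have $\pi\lesssim e^{-L^2/2}(\det\Sigma_{SS})^{-1/2}\prod_{j\in S}w_j^{-1}$.*

*(c) The derivative of $\pi$ along a covariance direction $\Delta$ is a sum of at most $p+1$ terms $\pm\frac12\pi\,v^T\Delta v$, with $|v_j|\lesssim w_j$ and $\|v\|\le\lambda$.*

*(d) The two largest weights satisfy $w_{(1)}\lesssim\lambda+w_{(2)}$. The derivative of $\pi$ in any threshold is $O(\sqrt\pi)$.*

*Proof.* Let $f$ be the density of $Z_j$ restricted to the event $\{Z_i\in I_i\text{ for all }i\ne j\}$. It is smooth, positive and log-concave. At a finite endpoint $c$ of $I_j$, minimality says that both tails of $f$ have mass at least $\pi$. The tangent to $\log f$ at $c$ bounds one of these tails by $f(c)^2/|f'(c)|$. Hence $|f'(c)|\le f(c)^2/\pi$.

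If $I_j$ is a half-line with endpoint $c$ and $f(c)>\pi$, set $w_j=f(c)/\pi$ and $\theta_j=c$. Log-concavity of the tail function gives

$$\mathbb P(|Z_j-\theta_j|>s\mid B)\le e^{-w_js}. \tag{5}$$

In all other cases, set $w_j=1$ and take any threshold $\theta_j$. Since $|m_j|=|\langle e_j,\nu\rangle|\le L$, part (a) follows.

If $I_j=(a,b)$ is bounded, let $G(s)=\int_s^\infty f$. Log-concavity and $G(a)=G(b)+\pi\le2G(b)$ give

$$\frac{(b-a)f(a)}{G(a)}\le\log\frac{G(a)}{G(b)}\le\frac{2\pi}{G(a)}.$$

So $f(a)\le2\pi/\delta$, and likewise for $f(b)$. Thus at every finite endpoint, $f(c)\lesssim\pi w_j$ and $|f'(c)|\lesssim\pi w_j^2$.

The function $\zeta\mapsto\log\mathbb P(Z+\zeta\in B)$ is concave. At zero, its gradient is $\nu$ and its negative Hessian is

$$J=\Sigma^{-1}-\Sigma^{-1}\operatorname{Cov}(Z\mid B)\Sigma^{-1}.$$

Hence $0\preceq J\preceq\Sigma^{-1}$ and $\operatorname{Cov}(Z\mid B)\preceq\Sigma$. The endpoint bounds give $|\nu_j|\lesssim w_j$ and $J_{jj}\lesssim w_j^2$, and $|\nu_j|=w_j$ when $w_j>1$.

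By Plackett's formula, the derivative in (c) is $\frac12\pi(\nu^T\Delta\nu-\operatorname{tr}J\Delta)$. Write $J$ as a sum of $p$ matrices $vv^T$. Each has $v_j^2\le J_{jj}$ and $\|v\|\le1$. This proves (c).

For (b), let $\Gamma=\operatorname{Cov}(\Sigma^{-1/2}Z\mid B)$ and $W=\operatorname{diag}(w_j)$. The conditional law of $Z$ has relative entropy $\log(1/\pi)$ with respect to its unconditional law. Gaussians maximize entropy for a given covariance, so

$$\log(1/\pi)\ge\tfrac12\big(L^2-p-\log\det\Gamma\big).$$

By (5) and $\Gamma\preceq I$, we have $\operatorname{tr}\big(\Gamma(I+\Sigma^{1/2}W^2\Sigma^{1/2})\big)\le3p$. The arithmetic–geometric mean inequality gives $\det\Gamma\cdot\det(I+W\Sigma W)\le3^p$. The last determinant is the sum of all principal minors of $W\Sigma W$, which proves (b).

For (d), suppose the largest weight is $w_j>1$. Then $w_j=|\nu_j|\le|m_j|+\sum_{i\ne j}|\nu_i|\lesssim\lambda+w_{(2)}$. The same conclusion is trivial if all weights equal one. By (b) and (A-1),

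$$\pi w_{(1)}^2\lesssim\lambda\pi w_{(1)}w_{(2)}\lesssim\lambda e^{-L^2/2}\lesssim1.$$

A threshold derivative is zero or $\pm f(c)=O(\pi w_{(1)})$, so it is $O(\sqrt\pi)$. ∎

**Reduction to equal thresholds.** By Lemmas 1 and 2(d), the square root of every cell probability is Lipschitz in the thresholds, uniformly over $\mathcal P$. The univariate marginals show that the thresholds of $P$ and $Q$ differ by $O(d_1(P,Q))$. Giving $Q$ the thresholds of $P$ therefore moves it by $O(d_1(P,Q))$ in $H$, and hence in $d_*$ and $d_4$. So it suffices to treat equal thresholds.

Let $P_t$, $t\in[0,1]$, have correlation matrix $\Sigma_t=\Sigma_0+t\Delta$, with $P_0=P$ and $P_1=Q$. This path stays in $\mathcal P$, and $\Delta$ has zero diagonal. Put $q(u,v)=u^T\Delta v$ and $q(v)=q(v,v)$. Let $\varepsilon=d_*(P,Q)$ for the first inequality of the theorem, and $\varepsilon=d_4(P,Q)$ for the second.

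Bivariate densities at thresholds are $\asymp1$, so Plackett's formula gives $|\Delta_{ij}|\lesssim\varepsilon$. Thus

$$|q(u,v)|\lesssim\varepsilon|u||v|, \tag{6}$$

and we may assume $\varepsilon>0$. We fix $t$ from now on. Unmarked norms and projections refer to $\Sigma_t$, and $\|\cdot\|_s$ refers to $\Sigma_s$.

### B.2. Three Variables

Let $\theta$ consist of one threshold from each variable. Define the seminorm $\tau(v)=\|v\|+|v\cdot\theta|$.

**Lemma 3.** *If $v$ has at most three nonzero entries, then $|q(v)|\lesssim\varepsilon|v|\tau(v)+\varepsilon^2|v|^2$.*

*Proof.* Take $|v|=1$, with support in $\{1,2,3\}$. Put

$$\bar\tau=\max_s\|v\|_s+|v\cdot\theta|\le\tau(v)+|q(v)|^{1/2}.$$

It suffices to show $|q(v)|\lesssim\varepsilon\bar\tau$. By (6), we may assume that $\bar\tau$ is below a small constant. Then all three entries have size $\asymp1$, by (4).

Let $U_j=v_j(Z_j-\theta_j)$ and $T=U_1+U_2+U_3$. Let $A$ be the agreement event that the $U_j$ have the same sign. Under $P_s$, regress $T=T'+\alpha U_1+\beta U_2$, with $T'$ independent of $(U_1,U_2)$. Then $|\alpha|,|\beta|\lesssim\bar\tau$ and $\mathbb ET'^2\lesssim\bar\tau^2$. On $A$ we have $|U_1|+|U_2|\le|T|$, and hence $|U_1|+|U_2|\le2|T'|$. The density of $(U_1,U_2)$ is bounded, so $P_s(A)\lesssim\bar\tau^2$. Therefore $|P_1(A)-P_0(A)|\lesssim\varepsilon\bar\tau$.

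Let $\rho_{ij}$ be the density of $(U_i,U_j)$ at zero under $P_s$. A linear map of determinant $\pm1$ takes $(U_1,U_3)$ to $(U_1,U_2-T)$. The mean and covariance of this pair are within $O(\bar\tau)$ of those of $(U_1,U_2)$. Hence $\rho_{13}=\rho_{12}+O(\bar\tau)$, and similarly for $\rho_{23}$. By (2) and Plackett's formula,

$$\frac d{ds}P_s(A)=\sum_{i<j}\rho_{ij}v_iv_j\Delta_{ij}=\tfrac12\rho_{12}\,q(v)+O(\varepsilon\bar\tau).$$

Since $\rho_{12}\asymp1$, integration over $s$ finishes the proof. ∎

Fix two reference coordinates, labeled $1$ and $2$. For $j\ge3$, let $h_j$ be $e_j$ minus its projection on $\operatorname{span}(e_1,e_2)$. Then $|h_j|\asymp1$ and $\|h_j\|\le1$. Define

$$[v]=\|v\|+\sum_{j\ge3}|v_j|\,\tau(h_j)+\varepsilon|v|.$$

**Lemma 4.** *For all $u$ and $v$, we have $|q(u,v)|\lesssim\varepsilon\big(|u|\,[v]+|v|\,[u]\big)$.*

*Proof.* We first show that $|q(h_i,h_j)|\lesssim\varepsilon(\tau(h_i)+\tau(h_j)+\varepsilon)$. This follows from (6) unless $\tau(h_i),\tau(h_j)\le c_0$. In that case, (4) shows that $\gamma=(h_j)_2/(h_i)_2$ has size $\asymp1$. The vector $h_j-\gamma h_i$ is supported on $\{1,i,j\}$. So Lemma 3 applies to each term on the right of

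$$2\gamma\,q(h_i,h_j)=q(h_j)+\gamma^2q(h_i)-q(h_j-\gamma h_i). \tag{7}$$

Now write $v=v'+\sum_{j\ge3}v_jh_j$, where $v'$ is the projection on $\operatorname{span}(e_1,e_2)$ and $|v'|\lesssim\|v\|$. Do the same for $u$, and expand $q(u,v)$. Use (6) for the terms containing $u'$ or $v'$, and the bound just proved for the rest. ∎

### B.3. The Pairwise Inequality

Fix a minimal box of $P_t$, with the notation of Lemma 2. Call $v$ *admissible* if $|v_j|\lesssim w_j$ for all $j$. We will form boundedly many combinations of admissible vectors, so the implied constants stay bounded. Since $v\cdot m=\langle v,\nu\rangle$, Lemma 2(a) gives

$$\tau(v)\lesssim\lambda(\|v\|+1)\quad\text{for admissible }v. \tag{8}$$

Order the coordinates greedily, so that $j=k$ maximizes

$$w_j\operatorname{dist}\big(e_j,\operatorname{span}(e_1,\dots,e_{k-1})\big)$$

over $j\ge k$. Call this maximum $x_k$. Then $w_1=x_1\ge x_2\ge\cdots$. By (A-1), $x_2\asymp w_2\gtrsim w_j$ for all $j\ge2$.

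If $w_2\le\lambda$, all weights are $O(\lambda)$ by Lemma 2(d). Then Lemma 2(b,c) and (6) give $|d\pi/dt|\lesssim\varepsilon\lambda^2\pi\lesssim\varepsilon\sqrt\pi$. This already implies both derivative bounds, (11) and (12), below.

So assume $w_2>\lambda$, which gives $w_1\asymp w_2$. Put $x=w_1$, $y=\max(1,x_3)$ and $z=\max(1,x_4)$. Lemma 2(b), applied to the first two, three or four coordinates, gives

$$1\le z\le y\le x,\qquad\pi\lesssim\frac{e^{-L^2/2}}{x^2yz}. \tag{9}$$

Each $w_jh_j$ is admissible, with $\|w_jh_j\|\le y$. By (8) and Lemma 4, every admissible $v$ with $\|v\|\lesssim\lambda$ therefore satisfies

$$[v]\lesssim\lambda y+\varepsilon x,\qquad|q(v)|\lesssim\lambda\varepsilon xy+\varepsilon^2x^2. \tag{10}$$

Since $xy\le(x^2y)^{2/3}$, Lemma 2(c) and (9) give

$$|d\pi/dt|\lesssim\varepsilon\pi^{1/3}+\varepsilon^2. \tag{11}$$

By Lemma 1, the same bound holds for every cell, at every $t$. Hence $(P_t(\mathbf y)+\varepsilon^3)^{2/3}$ has derivative $O(\varepsilon)$, and $|P(\mathbf y)^{2/3}-Q(\mathbf y)^{2/3}|\lesssim\varepsilon$. The inequality $|a^{3/4}-b^{3/4}|\le|a-b|^{3/4}$ now gives $H(P,Q)\lesssim\varepsilon^{3/4}$.

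### B.4. The Four-Way Inequality

Now let $\varepsilon=d_4(P,Q)$, and keep the box and notation above. We will prove

$$|d\pi/dt|\lesssim\varepsilon\sqrt\pi+\varepsilon^2. \tag{12}$$

By Lemma 1, this implies that $(P_t(\mathbf y)+\varepsilon^2)^{1/2}$ has derivative $O(\varepsilon)$ for every cell. Hence $H(P,Q)\lesssim\varepsilon$, as required.

Put $\mathcal E=\varepsilon/\sqrt\pi+\varepsilon^2/\pi$. By (9),

$$\lambda^4(\varepsilon xz+\varepsilon^2x^2)\lesssim\mathcal E. \tag{13}$$

By Lemma 2(c), it suffices to show $|q(v)|\lesssim\mathcal E$ for admissible $v$ with $\|v\|\le\lambda$. We use the following lemma, proved in Section B.5.

**Lemma 5.** *If $u$ is admissible, has at most four nonzero entries, and satisfies $\|u\|\lesssim z$, then $|q(u)|\lesssim(|u|/x)\,\mathcal E$.*

If $y\le\lambda$, then (10) and (13) suffice. Otherwise $y=x_3$. For $j\ge4$, let $r_j$ be $w_je_j$ minus its projection on $\operatorname{span}(e_1,e_2,e_3)$. The greedy choice gives $r_j=w_jh_j-\gamma_jw_3h_3$ with $|\gamma_j|\le1$. So $r_j$ is admissible, and $\|r_j\|\le z$. Write

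$$v=v'+\sum_{j\ge4}(v_j/w_j)\,r_j.$$

The projection $v'$ is admissible, with $\|v'\|\le\lambda$ and $|v_3'|\le\lambda/\|h_3\|=\lambda w_3/y$. Hence $|v'|\lesssim\lambda x/y$ and $[v']\lesssim\lambda^2+\lambda\varepsilon x$. By Lemma 4, (10) and (13),

$$|q(v)-q(v-v')|=|q(v',2v-v')|\lesssim\lambda^2(\varepsilon x+\varepsilon^2x^2)\lesssim\mathcal E.$$

It remains to bound $q(r_i,r_j)$, where we may assume $|r_j|\le|r_i|$. If $|r_j|\le z/c_0$, use (6) and (13).

Otherwise (4) applies to both vectors. Each then has at least two entries among $\{1,2,3\}$ that are comparable to its Euclidean norm. So they share such an index $k$. Put $\gamma=(r_j)_k/(r_i)_k$, so that $|\gamma|\asymp|r_j|/|r_i|$.

The vector $r_j-\gamma r_i$ is admissible and has at most four nonzero entries. It satisfies $|r_j-\gamma r_i|\lesssim|r_j|$ and $\|r_j-\gamma r_i\|\lesssim z$. Polarizing as in (7), and applying Lemma 5 three times, we get

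$$|q(r_i,r_j)|\lesssim\Big(\frac{|r_j|}{|\gamma|}+|\gamma||r_i|\Big)\frac{\mathcal E}x\lesssim\mathcal E.$$

This proves (12).

### B.5. Proof of Lemma 5

Put $a=|u|\lesssim x$ and $D=|q(u)|$. By (13), we may assume

$$D>K\lambda^4(\varepsilon az+\varepsilon^2a^2) \tag{14}$$

for a sufficiently large constant $K$. Implied constants below do not depend on $K$.

Each vector $u_je_j$ has norm at most $a$ and lies within $O(y)$ of the plane $\operatorname{span}(e_1,e_2)$. So any three of them span a parallelepiped of volume $O(a^2y)$. We need nothing further from the greedy order.

**Step 1: Separation of scales.** By (6) and (14), $a\gtrsim Kz$. Using (4), relabel the coordinates so that $u$ is supported on $\{1,2,3,4\}$ and $|u_1|,|u_2|\asymp a$. Redefine $h_j$ and $[\cdot]$ with these two reference coordinates, and put $b=\|u_3h_3\|$.

Since $\|u_3h_3+u_4h_4\|\le\|u\|$, we have $\|u_4h_4\|=b+O(z)$. Both $u_3h_3$ and $u_4h_4$ are admissible, because $w_1,w_2\gtrsim a$. So (8) gives $[u]\lesssim\lambda(b+z)+\varepsilon a$, and Lemma 4 gives $D\lesssim\lambda\varepsilon a(b+z)+\varepsilon^2a^2$. For large $K$, (14) forces $D\lesssim\lambda\varepsilon ab$. Comparing this with (14) again, we obtain

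$$\lambda^3(z+\varepsilon a)\lesssim b/K,\qquad\lambda\sqrt D\lesssim b/\sqrt K,\qquad[u]\lesssim\lambda b. \tag{15}$$

In particular $|u_j|\gtrsim b\gtrsim K$ for $j\le4$. So all four weights exceed one, and $|m_j-\theta_j|\le1/w_j$ for $j\le4$.

Let $F=\operatorname{span}(e_1,e_2,e_3)$. Split $f\in F$ into $f_3h_3$ and its projection on the reference plane. This gives

$$|f_j|\lesssim|u_j|\,\|f\|/b\quad(j\le3),\qquad[f]\lesssim\lambda\|f\|. \tag{16}$$

By Lemma 4, for $f,f'\in F$,

$$|q(f,f')|\lesssim\frac{\lambda\varepsilon a}b\|f\|\|f'\|,\qquad|q(u,f)|\lesssim\lambda\varepsilon a\|f\|. \tag{17}$$

**Step 2: The first three variables.** Let $L_\parallel$ and $L_\perp$ be the norms of the components of $\nu$ in $F$ and orthogonal to $F$. Then $L^2=L_\parallel^2+L_\perp^2$. By (16), $|f\cdot(\theta-m)|\lesssim\|f\|/b$ for $f\in F$. Since $\lambda\lesssim b$, it follows that

$$\sup_{f\in F\setminus\{0\}}\frac{(f\cdot\theta)^2}{\|f\|^2}\le L_\parallel^2+O(1). \tag{18}$$

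The left side is the squared Mahalanobis norm of $(\theta_1,\theta_2,\theta_3)$.

By (15) and (17), $\|f\|_s^2=(1+O(K^{-1}\lambda^{-2}))\|f\|^2$ for all $s\in[0,1]$ and $f\in F$. So (18), and the volume bound for the first three coordinates, hold at every time $s$. Under every $P_s$, the density of $(u_j(Z_j-\theta_j))_{j\le3}$ at zero is therefore

$$\gtrsim\frac{e^{-L_\parallel^2/2}}{a^2y}\gtrsim\rho:=\pi z\,e^{L_\perp^2/2}\,\frac{x^2}{a^2}, \tag{19}$$

where the second inequality is (9).

**Step 3: The residual.** Let $f^s$ be the $\Sigma_s$-projection of $u$ on $F$, and put $u^s=u-f^s$. We have $\|f^t\|\lesssim z$. For $f\in F$,

$$\langle f^s-f^t,f\rangle_s=\langle u^t,f\rangle_s=(s-t)\,q(u^t,f).$$

So (17) gives $\|f^s-f^t\|\lesssim\lambda\varepsilon a$, and hence $\|f^s\|\lesssim z+\lambda\varepsilon a\lesssim b/K$. By (14), (16) and (17),

$$\tfrac12\le u^s_j/u_j\le2\ \ (j\le4),\qquad q(u^s)=q(u)+O(D/K),\qquad|q(u^s,f)|\lesssim\lambda\varepsilon a\|f\|. \tag{20}$$

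Under $P_s$, the variable $T=u^s\cdot(Z-\theta)$ is independent of $(Z_1,Z_2,Z_3)$. Its standard deviation is at most $\|u\|_s\lesssim z+\sqrt D$. Its mean is bounded using (18):

$$|u^s\cdot\theta|\le|\langle u^t,\nu\rangle|+|u^t\cdot(\theta-m)|+|(f^s-f^t)\cdot\theta|\lesssim zL_\perp+1+\lambda^2\varepsilon a.$$

Put $\sigma_s=(\mathbb E_sT^2)^{1/2}$, $\sigma=z(1+L_\perp)+\sqrt D$ and $\kappa=\lambda/b$. Then (14) and (15) give

$$\sigma_s\lesssim\sigma,\qquad\kappa\sigma\lesssim K^{-1/2},\qquad\lambda^2\varepsilon a\sigma\lesssim K^{-1/2}D. \tag{21}$$

**Step 4: An event that detects $q(u)$.** Let $A$ be the event that the four numbers $u_j(Z_j-\theta_j)$ have the same sign. It depends on four observed variables, and does not depend on $s$.

Fix $s$, and put $U=(u_j^s(Z_j-\theta_j))_{j\le3}$. By (20), $A=\{U\in T\mathcal S\}$. By (19) and (20), the density $\rho_s$ of $U$ at zero satisfies $\rho_s\gtrsim\rho$.

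Choose a $\Sigma_s$-orthonormal basis $o_1,o_2,o_3$ of $F$. Let $o_4=u^s/\|u^s\|_s$ and $g_i=o_i\cdot Z$. The derivative in $s$ of the log density of $(Z_1,\dots,Z_4)$ is

$$\tfrac12\sum_{i,k\le4}q(o_i,o_k)\,\varphi_{ik},\qquad\varphi_{ik}=g_ig_k-\mathcal I[i=k].$$

For a polynomial $\varphi$ in $g=(g_1,g_2,g_3)$, put $V_\varphi(r)=\mathbb E_s[\varphi\,\mathcal I[U\in r\mathcal S]]$. Gaussian integration by parts in $g_4$ gives

$$\frac d{ds}P_s(A)=\tfrac12q(u^s)\,\mathbb E_sV_1''(T)+\sum_{i\le3}q(u^s,o_i)\,\mathbb E_sV_{g_i}'(T)+\tfrac12\sum_{i,k\le3}q(o_i,o_k)\,\mathbb E_sV_{\varphi_{ik}}(T). \tag{22}$$

To estimate these terms, view $g$ as an affine function $g(U)$. By (18) and (16), $|g(0)|\lesssim\lambda$ and the linear part has norm $O(1/b)$. A change of variables gives $V_\varphi(r)=\rho_s|r|^3G_\varphi(r)$, where

$$G_\varphi(r)=\int_{\mathcal S}\varphi(g(r\omega))\exp\Big(\frac{|g(0)|^2-|g(r\omega)|^2}2\Big)\,d\omega.$$

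Here $G_1(0)=1/6$. For the polynomials in (22), differentiation under the integral gives

$$|G_\varphi^{(k)}(r)|\lesssim\lambda^{\deg\varphi}\kappa^ke^{O(\kappa|r|)},\qquad k=0,1,2.$$

This also justifies the integration by parts.

Since $T$ is Gaussian, $\mathbb E_s|T|^k\asymp\sigma_s^k$ for each fixed $k\ge1$, whatever its mean. Since $\kappa\sigma_s$ is small by (21), we obtain

$$P_s(A)=\mathbb E_sV_1(T)\asymp\rho_s\sigma_s^3,\qquad\mathbb E_sV_1''(T)\asymp\rho_s\sigma_s,$$

$$|\mathbb E_sV_{g_i}'(T)|\lesssim\lambda\rho_s\sigma_s^2,\qquad|\mathbb E_sV_{\varphi_{ik}}(T)|\lesssim\lambda^2\rho_s\sigma_s^3.$$

By (17), (20) and (21), the two sums in (22) are $O(\lambda^2\varepsilon a\,\rho_s\sigma_s^2)=O(K^{-1/2}D\rho_s\sigma_s)$. The first term has the sign of $q(u)$ and size $\asymp D\rho_s\sigma_s$, so it dominates for large $K$. Thus $\sqrt{P_s(A)}$ is monotone on $[0,1]$, and

$$\Big|\frac d{ds}\sqrt{P_s(A)}\Big|\gtrsim D\sqrt{\rho_s/\sigma_s}\gtrsim D\sqrt{\rho/\sigma}.$$

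Its total change is at most $d_4(P,Q)=\varepsilon$. With $\xi=(a/x)\,\varepsilon/\sqrt\pi$, it follows that

$$D^2\lesssim\frac{\varepsilon^2\sigma}\rho=\xi^2e^{-L_\perp^2/2}\Big(1+L_\perp+\frac{\sqrt D}z\Big)\lesssim\xi^2(1+\sqrt D).$$

Hence $D\lesssim\xi+\xi^{4/3}\lesssim\xi+\xi^2\lesssim(a/x)\,\mathcal E$. This proves Lemma 5 and completes the proof of Theorem 2. ∎

## C. Proof of Theorem 3

Relative entropy dominates $H^2$. So the Chernoff bound gives, for any event $A$,

$$\mathbb P\Big(\big|\sqrt{\widetilde P(A)}-\sqrt{P(A)}\big|>s\Big)\le2e^{-Ns^2}.$$

At most $C_Mp^4$ events depend on four variables. With probability at least $1-\alpha$, a union bound therefore gives

$$d_*(\widetilde P,P)^2\le d_4(\widetilde P,P)^2\le C_M'\log(p/\alpha)/N.$$

For either distance $d$ and its estimator $\widehat P$, the triangle inequality gives $d(\widehat P,P)\le2d(\widetilde P,P)+N^{-1/2}$. The marginals on any $k$ variables belong to $\mathcal P(k,M,\delta)$, and marginalizing does not increase $d$. Theorem 2 in dimension $k$ now gives (a).

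For (b), take $k=p$ and integrate the tail bounds. This gives $\mathbb EH^2(\widehat P_*,P)\lesssim N^{-3/4}$ and $\mathbb EH^2(\widehat P_4,P)\lesssim N^{-1}$. Total variation is convex and at most $H$, and $H^2$ is subadditive over products. Hence

$$\mathrm{TV}\big(\mathbb E\,\widehat P^{\otimes n},P^{\otimes n}\big)\le\big(n\,\mathbb EH^2(\widehat P,P)\big)^{1/2},$$

which is at most $\beta$ at the stated sample sizes. ∎
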